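# Learning Non-Episodic Restless Bandits with Hidden States

Claude

*Autonomous unpublished manuscript*

**Abstract.** The arms of a *restless bandit* keep changing whether or not they are pulled. Existing regret bounds against the optimal policy require that a pull reveal the state of the arm, or else impose conditions such as positive transition probabilities, identifiability, or a bounded bias span. We study $K$ independent, uncontrolled arms, each an unknown *hidden Markov model* with $S$ states and symbols and with mixing time $\tau$, and we assume nothing else. We prove a frequentist regret bound of $\tilde O(K^{4/3}S\tau^{1/3}T^{2/3})$ on a single trajectory. We also show that no bound polynomial in $K$, $S$ and $\tau$ can have an exponent below $2/3$. The bias span is unbounded in this class, so we replace the Bellman equation by a causal transportation inequality. It shows that any policy, started with any knowledge of the hidden states, can be imitated online at a cost of order $\sqrt T$ per arm.

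## 1. INTRODUCTION

*Restless multi-armed bandits* (Whittle, 1988) describe a learner who can attend to only a few of many evolving systems. Standard applications are channel access, sensor management and recommendation. In each of them a pull typically returns a noisy or coarse signal of the state, such as an acknowledgement, a measurement or a click (Meshram et al., 2018).

We therefore consider $K$ independent arms, each driven by a hidden Markov chain. In every round the learner pulls $N$ arms and sees one symbol from each. The transition and emission probabilities are unknown, and the system is never reset. We ask whether the learner can compete with the optimal policy at a cost polynomial in the description of the arms.

Most earlier work assumes that a pull reveals the state. Ortner et al. (2012) prove a $\tilde O(\sqrt T)$ bound against the optimal policy. It contains the product of the arms' diameters, so it is exponential in $K$. They ask whether the diameters are needed, and they note that their method already breaks down for Markov chains of order two. Jung, Abeille and Tewari (2019), extending the episodic analysis of Jung and Tewari (2019), prove a $\tilde O(\sqrt T)$ Bayesian bound for Thompson sampling with dynamic episodes (TSDE). They allow action-dependent transitions, but assume a bound on the bias span of the joint system. Wang et al. (2020) obtain a polynomial $\tilde O(T^{2/3})$ bound for birth–death chains with monotone rewards. Barak et al. (2026) compete with the myopic policy.

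For hidden states, the known guarantees need further conditions. Jiang et al. (2023) prove a $\tilde O(\sqrt T)$ Bayesian bound when all transition and emission probabilities are positive. Hira et al. (2026) study a class in which always pulling one arm is optimal. Results for partially observable MDPs use positive transitions together with rank conditions or a known observation model (Zhou et al., 2021; Xiong et al., 2021; Russo et al., 2025), and here they would be applied to $S^K$ joint states. Without such conditions, partially observable MDPs need exponentially many samples (Krishnamurthy et al., 2016).

In this paper we show that for independent, uncontrolled arms, mixing of the hidden chains is enough. The obstacle is that a chain can forget its past quickly while an observer's belief never does. An optimal policy may keep delicate knowledge of many arms alive through a rigid schedule, and one missed observation can destroy that knowledge. This resembles the problem of competing with stateful policies (Feige et al., 2014). Guessing all hidden states at once restores the knowledge only with probability about $S^{-K}$. Our main tool, Prop. 4, restores it arm by arm without disturbing the schedule.

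Prop. 4 is a transportation inequality in the sense of Marton (1996), and we use her argument to derive concentration from it. The coupling must be causal (see Backhoff-Veraguas et al., 2017), and it cannot see the hidden states. Our algorithm borrows from TSDE the use of a posterior sample, a policy mapping, and episodes with one deterministic and one random termination condition. The random condition is a reward test, similar to that of Maillard et al. (2011).

### 1.1 Main Result

Let $V_T(\theta)$ be the largest expected reward over $T$ rounds in the system $\theta$, where the maximum is over all policies and all initial hidden states. The *frequentist regret* is
$$R(T;\theta^\star)=V_T(\theta^\star)-\mathbb E_{\theta^\star}\sum_{t=1}^T r_t ,$$
where $r_t$ is the learner's reward and the learner starts from arbitrary unknown states. By Cor. 5 below, this dominates the regret against the long-term average reward of any policy.

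**Theorem 1.** *Suppose that every arm has at most $S$ hidden states and $S$ symbols, and mixing time at most $\tau$. Then Algorithm 1 satisfies*
$$R(T;\theta^\star)=O\big(K^{4/3}S\,\tau^{1/3}\,T^{2/3}\log(2KST)\big).$$
*An explicit bound is given in Sec. 5.4.*

The bound contains no span, diameter, minimum probability or singular value. It covers noisy rewards, aliased states and Markov chains of higher order. The exponent of $T$ is optimal among polynomial bounds.

**Theorem 2.** *For every sufficiently large $T$ and every learner, there is a system with $K=2$, $N=1$ and $S,\tau=O(\log T)$ on which $R(T;\theta^\star)=\Omega\big((T/\log T)^{2/3}\big)$. Hence no learner guarantees regret $\mathrm{poly}(K,S,\tau)\,T^{\alpha}$ with $\alpha<2/3$.*

## 2. PRELIMINARIES

### 2.1 Problem Setting

Arm $k\in[K]$ has a hidden state in $[S]$, a transition matrix $P_k$, and an emission kernel $O_k(y|x)$ on the symbols $[S]$. We write $\theta_k=(P_k,O_k)$ and $\theta=(\theta_1,\dots,\theta_K)$. Smaller arms are padded with duplicate states and unused symbols.

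In each round, every arm makes one transition and then emits a symbol, independently of the other arms and of the learner. The learner selects $N$ arms on the basis of earlier rounds. From each selected arm $k$ it observes the symbol $y$ and receives $r_k(y)\in[0,1]$. The functions $r_k$ and the numbers $K,N,S,T$ are known.

**Assumption 1 (Mixing times).** *The learner knows an integer $\tau\ge1$ such that $\|P_k^\tau(x,\cdot)-P_k^\tau(x',\cdot)\|_{\rm TV}\le\frac12$ for all $k,x,x'$.*

Each arm then has a unique stationary distribution $p_k$. A *stationary start* means that the initial states are drawn from $p_1\otimes\dots\otimes p_K$.

### 2.2 From Mixing Arms to Regular Arms

Set
$$G=(2KST)^3,\qquad \iota=1+\log G,\qquad L=\tau\lceil7\log G\rceil .$$
Call an arm *regular* if all entries of $P$ and $O$ are positive multiples of $1/G$ and
$$\Big|\frac{P^L(x,x')}{p(x')}-1\Big|\le\frac1G\qquad\text{for all }x,x'. \tag{1}$$
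Let $\mathcal N$ be the set of regular arms, so that $|\mathcal N|\le G^{2S^2}$. A system is regular if all its arms are.

**Lemma 3.** *Let $\tau\le T$. For every system satisfying Asm. 1 there is a regular system such that, for every policy and initial state, the expected $T$-round rewards in the two systems differ by at most $1$.*

*Proof.* In each row of $P$ and $O$, replace every entry $a$ by $(\lfloor(G-S)a\rfloor+1)/G$, and add the missing mass to the first entry. The new row is at least $1-S/G$ times the old one, so the two are within $S/G$ in total variation. The systems can thus be coupled to agree for $T$ rounds except with probability $2KTS/G\le1/(NT)$.

For the new matrix, any two rows of $P^\tau$ are within $\frac12+2\tau S/G\le\frac34$. Hence $|P^L(x,x')-p(x')|\le(3/4)^{L/\tau}\le G^{-2}$. All entries of $P$ are at least $1/G$, so $p(x')\ge1/G$, which gives Eq. 1. ∎

At the price of $2$ in the regret, we may therefore analyze a regular $\theta^\star$.

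### 2.3 Policy Mapping

Let $W_h(\theta)$ be the optimal expected $h$-round reward from a stationary start. The *policy mapping* $\mu$ assigns to $\theta$ a deterministic $m$-round policy $\mu(\theta)$ that attains $W_m(\theta)$, with $m$ specified below. Sec. 5.4 discusses approximate mappings.

## 3. ALGORITHM

The parameters are
$$n=\lceil32K(2S^2+1)\log G\rceil,\qquad m=\big\lceil(SL\iota)^{1/3}(T/n)^{2/3}\big\rceil,\qquad B=60K\sqrt{SL\iota m}.$$
We assume $T\ge nSL\iota$, since otherwise Theorem 1 follows from $R\le KT$. It follows that $\tau\le L\le m\le T$ and $n\le T$.

For an arm $\vartheta\in\mathcal N$, let $\mathbb P^m_\vartheta$ be the law of $m$ consecutive symbols under a stationary start. To *wait* means to pull arbitrary arms and ignore the symbols.

> **Algorithm 1: Posterior sampling with monitored episodes**
>
> 1. Cover the arms by $\lceil K/N\rceil$ groups of size $N$.
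> 2. For each group, repeat $n$ times: wait $L$ rounds, then pull the group for $m$ rounds. This gives blocks $Y_{k,1},\dots,Y_{k,n}$ of $m$ symbols for each arm $k$.
> 3. For each $k$, draw $\hat\theta_k=\vartheta\in\mathcal N$ with probability proportional to $\prod_{i\le n}\mathbb P^m_\vartheta(Y_{k,i})$.
> 4. Compute $\hat\pi=\mu(\hat\theta)$ and $\hat J=W_m(\hat\theta)/m$.
> 5. For episodes $i=1,2,\dots$: wait $L$ rounds, then run $\hat\pi$ from an empty history until Eq. 2 holds.

Let $U_s$ denote the total reward in the first $s$ rounds of a run. An episode *terminates* as soon as
$$s=m\qquad\text{or}\qquad U_s<s\hat J-25B. \tag{2}$$

The sampled model will be accurate only to constant total variation over $m$ rounds. With constant probability, $\hat\pi$ may therefore meet observations for which it is unprepared. The second condition limits the resulting loss to order $\sqrt m$.

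## 4. PLANNING PROBLEM

Non-episodic analyses usually rest on a bias function of bounded span, which would give $V_h-W_h=O(1)$. No such bound holds in terms of $K$, $S$ and $\tau$.

*Example.* Arm 2 pays $\frac12$. Arm 1 cycles through three displayed phases and leaves the first with probability $\frac12$ per round. In the first two phases it pays $1$, displays a fresh fair bit, and adds that bit modulo 2 to a hidden key $z$. In the third it pays a Bernoulli reward with mean $\frac12+(-1)^z\epsilon$. The chain mixes in constant time. A policy that knows the initial key can track it forever, and gains $\epsilon/2$ per cycle on average. From a stationary start, $h$ rounds carry only $O(h\epsilon^2)$ nats about the initial key. Taking $\epsilon$ to be a small multiple of $h^{-1/2}$ gives $V_h-W_h=\Omega(\sqrt h)$.

We show that $\sqrt h$ is the worst possible order, and that the costs of different arms add. The *transcript* of a policy is the list of its observed symbols, ordered by round and then by arm. For a deterministic policy, the transcript determines the pulls and the total reward $U_h$.

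**Proposition 4 (Causal transportation).** *Fix a regular system, a deterministic $h$-round policy $\pi$, and initial hidden states. Let $Q$ be the law of the transcript, and let $\tilde Q$ be any law on transcripts with $\kappa=\mathrm{KL}(\tilde Q\|Q)<\infty$. There is a randomized policy that, from a stationary start, writes a virtual transcript online and has the following properties.*

- *It pulls the arms that $\pi$ prescribes for the virtual transcript.*
- *The virtual transcript has law exactly $\tilde Q$.*
- *For each arm, the expected number of pulls at which the virtual symbol differs from the real one is at most $60\sqrt{SLh(1+\kappa)}$.*

*In particular, $\mathbb E_{\tilde Q}U_h\le W_h+60K\sqrt{SLh(1+\kappa)}$.*

The proof is in App. A. Each arm alternates between passing its real symbols to $\pi$ and inventing symbols that correct the law of the transcript. Whenever it resumes passing symbols, it has a chance of about $1/S$ of matching what $\pi$ believes. It cannot tell whether this has happened, and later corrections may undo a match. A convex potential nevertheless shows that few corrections are needed.

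**Corollary 5.** *In a regular system, the limit $J=\lim_h V_h/h$ exists and the following hold.*

*(a) $W_h\le hJ\le V_h\le W_h+60K\sqrt{SLh}$.*

*(b) For every policy, every initial state and every $\delta\in(0,1)$,*
$$\mathbb P\Big(U_h>W_h+60K\sqrt{SLh(1+\log(1/\delta))}\Big)\le\delta .$$

*The limit and the inequality $hJ\le V_h$ do not require regularity.*

*Proof.* Conditioning on the history and the hidden states at time $s$ gives $V_{s+t}\le V_s+V_t$. Hence $J$ exists and equals $\inf_hV_h/h$. Running one policy after another, the second ignoring the past, gives $W_{s+t}\ge W_s+W_t$. Thus $W_h\le V_{jh}/j\to hJ$. The last inequality in (a) is Prop. 4 with $\tilde Q=Q$.

For (b), it suffices to treat deterministic policies. If the event had probability above $\delta$, then $Q$ conditioned on it would have $\kappa\le\log(1/\delta)$ and would violate Prop. 4. ∎

Since no policy can earn much more than the rate $J$, an optimal policy must earn steadily.

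**Lemma 6.** *In a regular system $\theta$ with a stationary start, the policy $\mu(\theta)$ satisfies*
$$\mathbb P\big(U_s\ge sJ(\theta)-25B\ \text{ for all }s\le m\big)\ge\tfrac34 .$$

*Proof.* Let $X_s=U_s-sJ$. Apply Cor. 5(b) with $\delta=1/G$ to the rounds after $s$, conditionally on the history and the hidden states at time $s$. Since $W_{m-s}\le(m-s)J$, we get $\mathbb P(X_m-X_s>B)\le1/G$ for $0\le s<m$.

The case $s=0$ gives $\mathbb EX_m^+\le B+Nm/G\le2B$. Cor. 5(a) gives $\mathbb EX_m\ge-B$. Hence $\mathbb EX_m^-\le3B$ and $\mathbb P(X_m<-24B)\le\frac18$. Outside an event of probability $\frac18+m/G\le\frac14$, every $s$ therefore satisfies $X_s\ge X_m-B\ge-25B$. ∎

## 5. REGRET BOUND

The analysis uses three facts: **1)** the sampled model is within constant total variation of the truth over $m$ rounds; **2)** the guarantee of Lemma 6 survives such an error; and **3)** Eq. 2 limits the loss in every episode. Throughout, $\theta^\star$ is regular and $J=J(\theta^\star)$.

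### 5.1 Regret Decomposition

Let $T_0\le T$ be the number of rounds spent in step 2. Then $R(T;\theta^\star)=R_0+R_1+R_2+R_3$, where
$$R_0=V_T-TJ,\qquad R_1=\mathbb E\sum_{t\le T_0}(J-r_t),$$
$$R_2=(T-T_0)\,\mathbb E[J-\hat J],\qquad R_3=\mathbb E\sum_{T_0<t\le T}(\hat J-r_t).$$
Define the event
$$\mathcal E=\Big\{\big\|\textstyle\bigotimes_k\mathbb P^m_{\hat\theta_k}-\bigotimes_k\mathbb P^m_{\theta^\star_k}\big\|_{\rm TV}\le\tfrac14\Big\}.$$
Lemma 10 shows that $\mathbb P(\mathcal E^c)\le1/T$. The transcript of a deterministic $m$-round policy is a function of the $K\times m$ array of emitted symbols. So on $\mathcal E$, any event about such a transcript has stationary-start probabilities under $\hat\theta$ and $\theta^\star$ that differ by at most $\frac14$.

**Bounding $R_0$ and $R_1$.** Cor. 5(a) gives $R_0\le60K\sqrt{SLT}$. Since $J\le N$, we have $R_1\le N\lceil K/N\rceil n(m+L)\le4Knm$.

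**Bounding $R_2$.** This term measures how much the sampled model underestimates the optimal rate.

**Lemma 7.** $R_2\le26BT/m+K$.

*Proof.* Suppose that $\mathcal E$ holds. By Lemma 6, the policy $\mu(\theta^\star)$ earns at least $mJ-25B$ with probability at least $\frac34$ under $\theta^\star$, and hence at least $\frac12$ under $\hat\theta$. By Cor. 5(b), under $\hat\theta$ it earns at most $m\hat J+B$ with probability at least $1-1/G>\frac12$. The two events intersect, so $J-\hat J\le26B/m$. The event $\mathcal E^c$ contributes at most $N$. ∎

**Bounding $R_3$.** Let $M_T$ be the number of episodes begun by time $T$.

**Lemma 8.** $R_3\le26B\,\mathbb E[M_T\mathbb 1_{\mathcal E}]+K$.

*Proof.* Consider one episode, possibly cut short at time $T$. Its waiting rounds and its last round contribute at most $N(L+1)\le B$ to $\sum_t(\hat J-r_t)$. Its other rounds contribute at most $25B$, because Eq. 2 did not hold before the last round. The event $\mathcal E^c$ contributes at most $N$. ∎

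### 5.2 Bounding the Number of Episodes

**Lemma 9.** $\mathbb E[M_T\mathbb 1_{\mathcal E}]\le8T/m$.

*Proof.* Let the algorithm continue beyond time $T$, and suppose that $\mathcal E$ holds. Call an episode successful if it runs $\hat\pi$ for all $m$ rounds.

Since $\hat J\le J(\hat\theta)$, Lemma 6 shows that a run from a stationary start succeeds with probability at least $\frac34$ under $\hat\theta$. It therefore succeeds with probability at least $\frac12$ under $\theta^\star$. By Eq. 1, after the $L$ waiting rounds the hidden states are within $K/G$ of stationarity, conditionally on everything before the episode. Each episode thus succeeds with conditional probability at least $\frac14$.

Now $M_T$ is at most the index of the $(\lfloor T/m\rfloor+1)$-th success, whose expectation is at most $4(T/m+1)\le8T/m$. ∎

### 5.3 Accuracy of the Posterior Sample

The next lemma is a standard Hellinger affinity argument. It concerns the law of the symbols only, so the parameters need not be identifiable. If step 2 is unfinished at time $T$, we define $\hat\theta$ by letting it continue.

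**Lemma 10.** $\mathbb P(\mathcal E^c)\le1/T$.

*Proof.* By Eq. 1, the $Kn$ blocks can be coupled with independent stationary blocks except with probability $Kn/G$. Work with the independent blocks. Let $\ell_k(\vartheta)=\prod_i\mathbb P^m_\vartheta(Y_{k,i})$ and
$$A_k(\vartheta)=\sum_Y\sqrt{\mathbb P^m_\vartheta(Y)\,\mathbb P^m_{\theta^\star_k}(Y)} .$$
Since $\theta^\star_k\in\mathcal N$,
$$\mathbb P(\hat\theta_k=\vartheta)\le\mathbb E\min\Big\{1,\frac{\ell_k(\vartheta)}{\ell_k(\theta_k^\star)}\Big\}\le\mathbb E\sqrt{\frac{\ell_k(\vartheta)}{\ell_k(\theta^\star_k)}}=A_k(\vartheta)^n .$$
Hence $A_k(\hat\theta_k)\ge1-\frac1{32K}$ for all $k$, except with probability $K|\mathcal N|e^{-n/(32K)}\le K/G$. In that case the two product laws have affinity $A\ge\frac{31}{32}$, so their total variation distance is at most $\sqrt{1-A^2}\le\frac14$. Finally, $K(n+1)/G\le1/T$. ∎

### 5.4 Putting Everything Together

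Adding the four terms and the error from Lemma 3 gives the following.

**Theorem 1 (Explicit bound).** *Under Asm. 1, if $T\ge nSL\iota$ then*
$$R(T;\theta^\star)\le60K\sqrt{SLT}+4Knm+234\,\frac{BT}{m}+2K+2 .$$

By the choice of $m$, every term is $O\big(K(nSL\iota)^{1/3}T^{2/3}\big)$. When $T<nSL\iota$, so is the trivial bound $KT$. Substituting $n=O(KS^2\iota)$ and $L=O(\tau\iota)$ gives the form stated in Sec. 1.1. ∎

An approximate planner also suffices. Suppose that $\mu(\theta)$ earns at least $W_m(\theta)-\epsilon m$. Let $m\hat J$ be the value of $\mu(\hat\theta)$ under $\hat\theta$, and add $\epsilon m$ to $B$. The proofs of Lemmas 6–9 are unchanged, and the bound increases by $234\epsilon T$.

## 6. LOWER BOUND

The instances for Theorem 2 hide a noisy parity in an arm, a device used by Mossel and Roch (2006). The exponent comes from the trade-off familiar in partial monitoring (Cesa-Bianchi et al., 2006), which Chen et al. (2023) exploit for controlled partially observable systems.

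Let $d=\lceil2\log_2T\rceil$ and $\epsilon=(d/T)^{1/3}$. Arm 2 always pays $\frac12$. Arm 1 moves cyclically through the phases
$$\textsf{rest},\ \textsf{start},\ (1,1),(1,2),(1,3),\ \dots,\ (d,1),(d,2),(d,3),\ \textsf{end}.$$
It begins in $\textsf{rest}$, leaves that phase with probability $1/d$ per round, and spends one round in every other phase. Each cycle uses fresh independent fair bits $b_i,v_{i,1},v_{i,2}$ for $i\in[d]$. Every symbol displays the phase.

- The phases $\textsf{rest}$ and $\textsf{start}$ pay $1$.
- For $e\in\{1,2\}$, phase $(i,e)$ pays $\frac38$ and displays $b_i$ and $v_{i,e}$. We call a pull in such a phase a *probe*.
- Phase $(i,3)$ displays and pays $b_i$.
- The phase $\textsf{end}$ displays and pays one bit. In the system $\theta_0$ this bit is fair and independent. In the system $\theta_\sigma$, for $\sigma\in\{1,2\}^d$, it equals $\bigoplus_iv_{i,\sigma_i}$ with probability $\frac12+\epsilon$.

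The hidden state stores the phase, the current bits and a running parity, so $S=O(d)$. From any state, the arm is in $\textsf{rest}$ after $3d+2$ rounds with probability at least $(1-1/d)^{3d+2}\ge2^{-8}$. Hence $\tau=O(d)$.

Exactly one probe per triple is optimal, which leaves $2^d$ equally attractive schedules. Each of them tests a single $\sigma$, and testing several at once has a constant cost. App. B turns this into a proof.

**Independence is needed.** Let one chain with the phases above drive both arms, and let both display the phase. In phase $(i,1)$, arm $e$ displays $v_{i,e}$, and the bits $v_{i,e}$ are shown nowhere else. Every pull pays $\frac12$, except that of arm 1 in $\textsf{end}$, where we take $\epsilon=\frac14$. No cycle can now test two values of $\sigma$. The argument of App. B with $D=0$ gives regret $\Omega(T/\log T)$.

**Action-dependent arms need a further assumption.** Take two arms with observed states in $\{0,1\}$, both initially $0$, and rewards equal to the state. A passive arm moves to $1$ with probability $T^{-3}$ and otherwise to $0$, so it mixes in one step. An active arm keeps state $1$. From state $0$, one unknown arm moves to $1$ with probability $1/T$ when active, and the other never does.

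The informed policy reaches state $1$ within $t$ rounds with probability $1-(1-1/T)^t$. By convexity, a learner does so with probability at most $1-(1-1/T)^{t/2}+O(T^{-2})$, averaged over the two cases. The regret is $\Omega(T)$. Thus passive mixing alone cannot replace the span assumption in the general model of Jung, Abeille and Tewari (2019).

**What remains open.** Theorem 2 settles the exponent of $T$, but not the exponents of $K$, $S$ and $\tau$. We do not know whether a polynomial bound is possible without Asm. 1. Our guarantee is statistical: Algorithm 1 calls the planner only once, but we do not claim that planning or posterior sampling takes polynomial time.

## Appendix A. Proof of Prop. 4

### A.1 A Convex Potential

For nonnegative vectors $c$ (credits) and $u$ (masses) on a finite index set, define
$$\Psi(c,u)=\max_{\prec}\ \sum_j2c_j\int_0^1\Big(1-\sum_{i\prec j}u_i-su_j\Big)^+ds ,$$
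where the maximum is over all orderings of the indices.

**Lemma 11.**

*(a) $\Psi$ is convex and nonincreasing in $u$, is positively homogeneous in $c$, and satisfies $0\le\Psi\le2\sum_jc_j$.*

*In the remaining parts, assume that $c_j\le u_j$ for all $j$.*

*(b) $\Psi(c,u)\le1$.*

*(c) There are $\gamma_j\in[0,1]$ with $\sum_j\gamma_ju_j\le1$ such that replacing each $(c_j,u_j)$ by $(\gamma_jc_j,\gamma_ju_j)$ leaves $\Psi$ unchanged.*

*(d) Suppose that $\sum_ju_j\le1-z$ with $z\ge0$, and let $a\in[0,1]$. Adding an index with mass $z/2$ and credit $az/2$ increases $\Psi$ by at least $\frac34az^2$.*

*Proof.* Part (a) holds for each ordering, hence for the maximum.

For the rest, discard indices of mass zero. Given an ordering, lay consecutive intervals of lengths $u_j$ on $[0,\infty)$. Let $\alpha(v)=c_j/u_j$ on the $j$-th interval and $\alpha(v)=0$ beyond the last one. The sum in the definition of $\Psi$ equals $\int_0^12(1-v)\alpha(v)\,dv$. This is maximized by the ordering that makes $\alpha$ nonincreasing, and (b) follows from $\alpha\le1$.

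For (c), use this ordering and let $\gamma_j$ be the fraction of the $j$-th interval that lies in $[0,1]$. The restriction of $\alpha$ to $[0,1]$ does not change.

For (d), note that $2(1-v)$ is the density of the minimum of two independent uniform points $v,v'\in[0,1]$. Thus
$$\Psi=\mathbb E\max\{\alpha(v),\alpha(v')\},$$
and this expression does not depend on how the intervals are arranged within $[0,1]$. Choose an uncovered interval of length $z$, and give half of it to the new index. With probability $\frac34z^2$, both points fall in this interval and at least one falls in the new half. The maximum then rises from $0$ to $a$, and it never decreases otherwise. ∎

### A.2 The Simulating Policy

Divide the rounds into *frames* of length $L$, and let $F=\lfloor h/L\rfloor$ be the number of complete frames. The policy keeps a label for each arm. The label is *idle*, *dropped*, or an integer $j\in[F]$, meaning that the arm has been *linked* since the end of frame $j$. All arms start idle.

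Let $w$ be the virtual transcript written so far. In each round, the policy pulls the arms that $\pi$ prescribes for $w$, and then processes them one at a time in increasing order. We maintain two invariants.

- **(I1)** $w$ has the law prescribed by $\tilde Q$.
- **(I2)** Given $w$, the $K$ pairs (label, real hidden state) are independent.

Fix an arm and omit its index. At the current moment, define
$$\nu_j(x)=\mathbb P(\text{label}=j,\ \text{real state}=x\mid w),\qquad u_j=\sum_x\nu_j(x).$$
Let $\beta$ be the conditional law of this arm's hidden state given the transcript $w$ in the process that defines $Q$. It is the usual filter, and the symbols of other arms do not affect it. We also maintain credits $c_j\ge0$, which are functions of $w$, such that

- **(I3)** $\nu_j(x)\ge c_j\beta(x)$ for all $j$ and $x$.

In particular $c_j\le u_j$, and $\sum_ju_j\le1$. Three kinds of step change these quantities.

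**Transition.** Each $\nu_j$ and $\beta$ is multiplied by $P$. The masses and credits are unchanged, and the invariants persist.

**Processing a pull of this arm.** Let $q(y)=\sum_x\beta(x)O(y|x)$ and $\tilde q(y)$ be the conditional laws of the next symbol given $w$ under $Q$ and $\tilde Q$. Put $a_j(y)=\sum_x\nu_j(x)O(y|x)$. When $\tilde q(y)>0$, define
$$\rho(y)=\frac{q(y)}{\tilde q(y)},\qquad u^y_j=\frac{a_j(y)}{\tilde q(y)} .$$
By (I3), $\rho(y)c_j\le u_j^y$. Let $\gamma_j(y)$ be the numbers that Lemma 11(c) gives for $(\rho(y)c,u^y)$. When $\tilde q(y)=0$, put $\gamma_j(y)=0$. In both cases,
$$e(y):=\tilde q(y)-\sum_j\gamma_j(y)a_j(y)\ge0 .$$

The policy acts as follows.

1. If the label is $j$ and the real symbol is $y$, then with probability $\gamma_j(y)$ it writes $y$ and keeps the label. Otherwise the label becomes *dropped*.
2. If the label is now *idle* or *dropped*, it writes a fresh symbol drawn with probabilities proportional to $e(\cdot)$.

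Given $w$, rule 2 applies with probability $1-\sum_{j,y}\gamma_j(y)a_j(y)=\sum_ye(y)$. The written symbol therefore equals $y$ with probability $\sum_j\gamma_j(y)a_j(y)+e(y)=\tilde q(y)$, which preserves (I1). The step uses only $w$, this arm's label and state, and fresh randomness. So it preserves (I2) and leaves the conditional laws of the other arms unchanged.

After $y$ is written, Bayes' rule gives
$$\nu_j'(x)=\frac{\gamma_j(y)\nu_j(x)O(y|x)}{\tilde q(y)},\qquad \beta'(x)=\frac{\beta(x)O(y|x)}{q(y)} .$$
Thus $u_j'=\gamma_j(y)u_j^y$, and (I3) holds with $c'_j=\gamma_j(y)\rho(y)c_j$.

**End of frame $j$.** An idle arm receives label $j$ with probability $\frac12$ and otherwise stays idle. A dropped arm becomes idle. Just before this relabeling, let
$$z_j=\mathbb P(\text{idle}\mid w),\qquad \Lambda_j=\sum_x\frac{\beta(x)}{p(x)}\ge1 .$$

An arm that is idle at this moment was idle throughout the frame, so the symbols it wrote during the frame did not depend on its real state. Given $w$ and the idle label, its real state therefore has a law of the form $\nu P^L$. By Eq. 1 this law is at least $p/2$, and $p/2\ge\beta/(2\Lambda_j)$. The new label has mass $u_j=z_j/2$, and (I3) holds with $c_j=z_j/(4\Lambda_j)$.

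All the probabilities used above are computed from $w$ and the known model, and real symbols are read only from pulled arms. So this is a legitimate policy, and it has the first two properties in Prop. 4.

### A.3 Drift of the Potential

Write $\psi=\Psi(c,u)\in[0,1]$ and $f(\psi)=\psi+\psi^2\in[0,2]$.

**Lemma 12.** *When a pull of this arm is processed, the new potential $\psi'$ satisfies*
$$\mathbb E[f(\psi')\mid w]\ge f(\psi)-75\,\mathrm{KL}(\tilde q\|q).$$

*Proof.* All expectations are over $y\sim\tilde q$. Let $g=\Psi(c,u^y)$, which lies in $[0,2]$. By Lemma 11(a) and (c), $\psi'=\rho g$. Since $\mathbb Eu_j^y\le u_j$ for each $j$, convexity and monotonicity give $\mathbb Eg\ge\psi$. Also $\mathbb E\rho\le1$.

With $b=1+2\psi\le3$, expanding $f$ gives
$$f(\psi')-f(\psi)=b(g-\psi)+b\psi(\rho-1)+\Delta,\qquad \Delta=(\psi'-\psi)^2+b(\rho-1)(g-\psi).$$
If $\rho\le4$, substitute $g-\psi=(\psi'-\psi)-g(\rho-1)$ and complete the square:
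$$\Delta\ge-\big(b^2/4+bg\big)(\rho-1)^2\ge-\tfrac{33}4(\rho-1)^2\ge-75(\sqrt\rho-1)^2 .$$
If $\rho>4$, then $\Delta\ge-3(\rho-1)\ge-9(\sqrt\rho-1)^2$.

Since $(\sqrt\rho-1)^2\le\rho-1-\log\rho$, in both cases
$$f(\psi')-f(\psi)\ge b(g-\psi)+(75-b\psi)(1-\rho)+75\log\rho .$$
The first two terms have nonnegative expectation, and $\mathbb E\log\rho=-\mathrm{KL}(\tilde q\|q)$. ∎

Transitions and pulls of other arms leave $\psi$ unchanged. At the end of frame $j$, Lemma 11(d) with $a=1/(2\Lambda_j)$ shows that $\psi$, and hence $f(\psi)$, increases by at least $\frac38z_j^2/\Lambda_j$. By (I1) and the chain rule, the expected sum of the divergences in Lemma 12 is at most $\kappa$. Since $f$ stays in $[0,2]$,
$$\mathbb E\sum_{j\le F}\frac{z_j^2}{\Lambda_j}\le\frac83(2+75\kappa)\le200(1+\kappa). \tag{3}$$

### A.4 Counting Mismatches

For $\lambda>0$, let $\xi_j=\min\{1,\Lambda_j/(4\lambda)\}$. By the AM–GM inequality and $z_j\le1$,
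$$z_j\le\lambda z_j^2/\Lambda_j+\xi_j . \tag{4}$$

Let $\mathcal F_j$ be generated by the transcript of the first $j$ frames, and let $\beta_j$ be the filter at the end of frame $j$. Actions do not affect the hidden chain, so $\mathbb E_Q[\beta_j\mid\mathcal F_{j-1}]=\beta_{j-1}P^L\le2p$. Hence $\mathbb E_Q[\Lambda_j\mid\mathcal F_{j-1}]\le2S$. Using $e^\xi\le1+2\xi$ on $[0,1]$, we get $\mathbb E_Q[e^{\xi_j}\mid\mathcal F_{j-1}]\le e^{S/\lambda}$. The Donsker–Varadhan inequality now gives
$$\mathbb E_{\tilde Q}\sum_{j\le F}\xi_j\le\kappa+\log\mathbb E_Q\,e^{\sum_j\xi_j}\le\kappa+\frac{Sh}{L\lambda}. \tag{5}$$

Let $I$ be the number of complete frames in which the arm is idle, so that $\mathbb EI=\mathbb E\sum_jz_j$. Combining Eqs. 3–5 and optimizing over $\lambda$ gives
$$\mathbb EI\le29\sqrt{Sh(1+\kappa)/L}+\kappa .$$

A mismatch can occur only in a frame in which the arm is idle or is dropped. A frame in which it is dropped is followed by an idle frame, unless the horizon intervenes. So at most $2I+2$ frames contain a mismatch, and the expected number of mismatches is at most
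$$58\sqrt{SLh(1+\kappa)}+2L(1+\kappa).$$
If $L(1+\kappa)\le h$, this is at most $60\sqrt{SLh(1+\kappa)}$. Otherwise that bound exceeds $h$ and holds trivially.

Each mismatch changes the reward by at most $1$. The virtual reward has mean $\mathbb E_{\tilde Q}U_h$, and the real reward has mean at most $W_h$. Summing over the arms completes the proof. ∎

## Appendix B. Proof of Theorem 2

We use the systems of Sec. 6 and reveal the entire sequence of phases to the learner in advance, which can only help it. Define three counts.

- $M$ is the number of cycles completed by time $T$.
- $D$ is the number of completed cycles in which some triple is probed twice.
- $N_\sigma$ is the number of completed cycles that *cover* $\sigma$, meaning that every phase $(i,\sigma_i)$ is probed.

A cycle lasts at least $3d+2$ rounds, and at most $4d+2$ on average. Hence $M\le\epsilon^{-3}/3$, and Wald's identity gives $\mathbb EM\ge T/(4d+2)-1\ge\epsilon^{-3}/5$ for large $T$.

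**The competitor.** In $\theta_\sigma$, consider the following policy. It pulls arm 1 in $\textsf{rest}$ and $\textsf{start}$, which tells it all later phases of the cycle. It probes each $(i,\sigma_i)$. It pulls arm 1 in phase $(i,3)$ exactly when $b_i=1$, and in $\textsf{end}$ exactly when the parity is $1$. It earns $\frac38+\frac12+\frac34=\frac{13}8$ per triple and $\frac12+\frac\epsilon2$ in $\textsf{end}$. In $\theta_0$, the same policy earns $\frac{13}8$ and $\frac12$.

**The learner.** The event that triple $i$ is probed at least once is independent of $b_i$. Without a probe, the triple pays at most $\frac32$ in expectation. With $e\ge1$ probes, it pays at most $1-e/8+\max\{b_i,\frac12\}$. Its expected reward is therefore at most $\frac{13}8-\frac18\mathbb P(\text{two probes})$.

In $\theta_\sigma$, the final bit is conditionally fair unless the cycle covers $\sigma$. The parity is independent of the covering event, because that event is decided before $v_{d,\sigma_d}$ is seen. So $\textsf{end}$ pays at most $\frac12+\frac\epsilon2\mathbb P(\text{covered})$ in expectation. Allowing for one incomplete cycle,
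$$R(T;\theta_0)\ge\tfrac18\mathbb E_0D-(3d+2),\qquad R(T;\theta_\sigma)\ge\tfrac\epsilon2\,\mathbb E_\sigma[M-N_\sigma]-(3d+2). \tag{6}$$

**Information.** Let $\mathbb P_0$ and $\mathbb P_\sigma$ be the laws of the learner's history. Their conditional laws differ only at the final bit of a cycle that covers $\sigma$. For $\epsilon\le\frac14$, the chain rule gives
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_\sigma)\le4\epsilon^2\,\mathbb E_0N_\sigma .$$
A cycle without a double probe covers at most one $\sigma$. Hence
$$2^{-d}\sum_\sigma N_\sigma\le D+2^{-d}M\le D+1/T .$$

If $\mathbb E_0D+1/T>\epsilon^{-2}/32$, then Eq. 6 gives $R(T;\theta_0)\ge\epsilon^{-2}/256-O(d)$.

Otherwise, by Pinsker's and Jensen's inequalities, the average of $\|\mathbb P_0-\mathbb P_\sigma\|_{\rm TV}$ over $\sigma$ is at most $\frac14$. Since $0\le M-N_\sigma\le\epsilon^{-3}/3$,
$$2^{-d}\sum_\sigma\mathbb E_\sigma[M-N_\sigma]\ge\frac{\epsilon^{-3}}5-\frac{\epsilon^{-2}}{32}-\frac{\epsilon^{-3}}{12}\ge\frac{\epsilon^{-3}}{10}.$$
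By Eq. 6, some $\sigma$ then has $R(T;\theta_\sigma)\ge\epsilon^{-2}/20-O(d)$.

In both cases the regret is $\Omega(\epsilon^{-2})=\Omega\big((T/\log T)^{2/3}\big)$. ∎
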